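# Negation defeats the scalable lower bound for branching programs of bounded repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

For a graph $G$, let $\psi(G)$ be the CNF with a clause $(u\vee e\vee v)$ for every edge $e=\{u,v\}$. Razgon proved that a monotone separable read-$d$-times branching program representing $\psi(K_n)$ has size $2^{\Omega(n/d)}$. He asked whether this scalable lower bound survives without monotonicity. We show that it does not.

For $d\le\sqrt{\log n}$ we represent $\psi(K_n)$ by a deterministic separable read-$d$-times program of size $2^{O(n/2^{d/4000})}$. We also prove that every nondeterministic syntactic read-$d$-times program for $\psi(K_n)$ has size $2^{\Omega(n/(d^28^d))}$. In this range, negation therefore changes the exponent from $\Theta(n/d)$ to $n/2^{\Theta(d)}$.

The scalable bound also fails for polynomial repetition. For every constant $0<a\le10^{-5}$ and large $n$, there is a deterministic separable read-$n^a$-times program of size at most $2^{n^{1-\sqrt a/150}}$. Without separability, for every constant $0<a<1$ we obtain size $2^{n^b}$ with $a+b<1$.

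Our programs for $\psi(K_n)$ are not oblivious. Those for graphs of bounded degree are. Consequently, Razgon's general lower bound, exponential in the $d$-pathwidth with a base independent of $d$, does not extend to Indexed Binary Decision Diagrams.

## 1 Introduction

### 1.1 Statement of results

We study how much negation helps syntactic nondeterministic read-$d$-times branching programs ($d$-NBPs) to represent monotone CNFs. The CNF $\psi(G)$ has the vertices and edges of a graph $G$ as its variables, and one clause $(u\vee e\vee v)$ per edge $e=\{u,v\}$. A $d$-NBP is *separable* if each of its source-sink paths consists of at most $d$ read-once subpaths.

The obvious way to exploit repetition is to split the clauses into $d$ groups and check one group at a time. The cost of doing so is governed by the *$d$-pathwidth* $pw_d(G)$. Razgon [11] proved that a monotone separable $d$-NBP for $\psi(G)$ has size $\Omega(c^{pw_d(G)})$, where $c=(8/7)^{1/12}$. He calls this bound *scalable* because $c$ does not depend on $d$.

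For complete graphs the bound is $2^{\Omega(n/d)}$. In particular, repetition $n^a$ requires size $2^{\Omega(n^b)}$ whenever $a+b<1$. The bound is matched by the program that memorizes $n/d$ vertex variables per pass. Razgon singles out, as the most intriguing question left by his work, whether the bound holds for non-monotone programs.

We answer this question negatively. In Section 4 we construct deterministic programs for $\psi(K_n)$ with the following parameters. In the last two rows, $a$ is constant and $n$ is large.

| Repetition | Separable | Size at most |
|---|---|---|
| $d\le\sqrt{\log n}$ | yes | $2^{O(n/2^{d/4000})}$ |
| $n^a$, where $0<a\le10^{-5}$ | yes | $2^{n^{1-\sqrt a/150}}$ |
| $n^a$, where $0<a<1$ | not necessarily | $2^{n^b}$ for some $b<1-a$ |

In the second row $\sqrt a/150>2a$. Thus the first two rows beat the scalable bound in Razgon's own model, with only monotonicity removed.

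In Section 5 we prove that every $d$-NBP for $\psi(K_n)$ has size $2^{\Omega(n/(d^28^d))}$. Hence the exponential dependence on $d$ in the first row is the correct one. For a large fixed $t$ and $n\to\infty$, the repetition needed to reach size $2^{n/t}$ is $\Theta(t)$ for monotone separable programs and $\Theta(\log t)$ once negation is allowed.

Razgon also asks whether his general bound holds for Indexed Binary Decision Diagrams ($d$-IBDDs), which are deterministic, separable and oblivious. In Section 3 we show that it does not. For every large $d$ there are infinitely many graphs $G$ with $pw_d(G)=\Omega(n/d)$ such that $\psi(G)$ has a $d$-IBDD of size $2^{O(n/2^{d/4000})}$. This excludes every base $c>1$ independent of $d$.

The construction has two parts.

1. For a sparse graph, we *count* falsified clauses rather than check them individually. We add up the first ends of many edges, add up their second ends, and multiply the two sums. The unwanted cross terms can be subtracted in a few further passes.
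2. We reduce the complete graph to the sparse case by finding a small-degree induced subgraph that contains all falsified clauses. Its vertex set is too large to memorize and has to be consulted many times in each read-once pass. We construct this set so that it can be recovered *exactly* from each of many disjoint sets of edge variables.

All our upper bounds remain exponential. We do not decide whether repetition $n^{0.01}$ forces size $2^{n^{\Omega(1)}}$.

### 1.2 Motivation

The standard lower bounds for $d$-NBPs lose a factor $2^{\Theta(d)}$ in the exponent, which is why they stop at logarithmic repetition. The monotone bound of [11] has no such loss. This made $\psi(K_n)$ a candidate for showing that the loss is an artefact of the method. Our results show that, for this function and $d\le\sqrt{\log n}$, the loss is real.

From the viewpoint of knowledge compilation, one would like to know whether repetition offers anything beyond splitting the set of clauses. It does, even for deterministic oblivious programs and monotone 3-CNFs with a bounded number of occurrences per variable.

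Finally, the reduction to the sparse case uses the input as a redundant read-only copy of an intermediate result. This may be useful for other multi-pass computations.

### 1.3 Related work

The lower bound method for $d$-NBPs that we use is due to Borodin, Razborov and Smolensky [4]. Section 5 is an application of it, and the main contribution of this paper lies in the upper bounds. For oblivious programs, lower bounds reach repetition $o(\log^2 n)$ [2]. IBDDs are studied in [3]. We are not aware of an earlier read-$d$-times program for $\psi(K_n)$ with exponent asymptotically below $n/d$.

Several ingredients of our construction come from earlier work.

- Grouping pairs of words by exchanging coordinates along a codeword is the construction of large induced matchings by Alon, Moitra and Sudakov [1, Section 2.2]. Lemmas 1 and 2 adapt it so that few coordinate sets, and hence few passes, are needed.
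- Storing one sum per group and cancelling the unwanted terms from side information appears in the protocols of Pudlák, Rödl and Sgall [10]; see also [5]. Induced matchings are used in this way in coded caching [13].
- Confining an independent set to a sparse subgraph by means of a small subset is the container method of Kleitman and Winston [7].
- Random rounding that makes an estimate independent of the sample was used by Saks and Zhou [12].

Larsen and Williams [8] exploit sparsity to test submatrices for emptiness in the cell-probe model. There the matrix is preprocessed and access to the query is free. In our setting, access to the vertex variables is the scarce resource.

### 1.4 Structure of the paper

Section 2 gives the definitions and the facts we use. Section 3 develops the counting method and applies it to graphs of bounded degree. Section 4 treats complete graphs. Section 5 proves the lower bound and states two open questions. One lemma of Section 4 is proved in the appendix.

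## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The constants implicit in the numbered statements are absolute.

### 2.1 Models of Boolean functions

**Definition 1 (NBPs).** An NBP $Z$ is a directed acyclic multigraph with one source and one sink, some of whose edges are labelled with literals. A source-sink path *carries* an assignment if the assignment satisfies all its labels. The program *represents* the function whose satisfying assignments are the carried ones. Its size $|Z|$ is the number of edges.

We call $Z$ a *$d$-NBP* if no variable labels more than $d$ edges of any path, whether or not the path is consistent.

**Definition 2 (Restricted programs).** A $d$-NBP is:

- *monotone* if no label is a negative literal;
- *separable* if every source-sink path is a concatenation of at most $d$ read-once paths;
- *deterministic* if every node has at most one outgoing edge, or exactly two, labelled with opposite literals.

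A deterministic program is a *$d$-IBDD* if it consists of at most $d$ consecutive read-once layers, each querying variables according to its own fixed order.

It is convenient to describe programs as algorithms.

**Definition 3 (Multi-pass algorithms).** A *$d$-pass algorithm with memory $S$* is a nonuniform deterministic procedure that keeps $S$ bits between queries. At the start of each of its $d$ passes it chooses an order of the variables as a function of its memory. It then reads the variables in this order. After each query it updates its memory by an arbitrary rule, which may depend on the pass, the order and the current position. The final memory content determines acceptance.

The algorithm is *oblivious* if the orders are fixed in advance.

When describing a pass, we omit the variables that it reads and ignores.

**Proposition 1.** *A $d$-pass algorithm with memory $S$ on $\nu$ variables yields a deterministic separable $d$-NBP of size at most $2d\nu4^S$. An oblivious algorithm yields a $d$-IBDD.*

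**Proof.** A node records the pass, the position, the memory at the start of the pass, and the current memory. The third component fixes the order and does not change during the pass. Hence every path, consistent or not, reads each variable once per pass. Merge the accepting final nodes into a sink, and delete the nodes that lie on no source-sink path. ∎

### 2.2 Graphs and their CNFs

Graphs have vertex set $V=[n]$. An assignment to the variables of $\psi(G)$ determines two objects:

- the set $I\subseteq V$ of vertices assigned $0$;
- the graph $H$ on $V$ consisting of the edges assigned $0$.

The assignment satisfies $\psi(G)$ exactly when $I$ is independent in $H$. We use this notation throughout. We write $\deg(v,F)$ for the number of $H$-neighbours of $v$ in a set $F$.

**Definition 4 ($d$-pathwidth [11]).** A *path decomposition* is a sequence of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty interval. The *pathwidth* is the minimum possible size of a largest bag, minus one. The parameter $pw_d(G)$ is the least $w$ such that $G$ is a union of $d$ subgraphs of pathwidth at most $w$.

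The next theorem is quoted for comparison only. Our proofs do not use it.

**Theorem 1 (Razgon [11]).** *For $G$ without isolated vertices, a monotone separable $d$-NBP representing $\psi(G)$ has size $\Omega((8/7)^{pw_d(G)/12})$.*

A graph of pathwidth $w$ has at most $wn$ edges, so $pw_d(K_n)\ge(n-1)/(2d)$.

We need two standard facts. The first is the bounded differences inequality [9]. The second combines Friedman's theorem [6] with the expander mixing lemma.

**Proposition 2.** *Let $f$ be a function of $r$ independent random variables such that changing one variable changes $f$ by at most $c$. Then $\Pr[f\ge\mathbb Ef+y]\le\exp(-2y^2/(rc^2))$ for every $y>0$.*

**Proposition 3.** *For every $D\ge3$ there are arbitrarily large $D$-regular graphs in which every set of $s$ vertices spans at most $Ds^2/(2n)+s\sqrt D$ edges.*

## 3 Counting falsified clauses for graphs of bounded degree

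Call a pair of positive integers $(q,\ell)$ *admissible* if $4000q^2\ell\le\log n$. Given such a pair, put
$$t=2^{q\ell},\qquad \sigma=\frac{n\log t}{t},\qquad \Delta=t^{21}.$$

**Theorem 2.** *Let $(q,\ell)$ be admissible and $d\ge400\cdot8^\ell q\ell$. If $G$ has maximum degree at most $\Delta$, then $\psi(G)$ is represented by a $d$-IBDD of size $2^{O(\sigma)}$.*

We first derive the consequence for $d$-pathwidth.

**Corollary 1.** *For every sufficiently large $d$ there are arbitrarily large graphs $G$ such that $pw_d(G)\ge n/(16d)-1$ and $\psi(G)$ has a $d$-IBDD of size $2^{O(n/2^{d/4000})}$. Hence there is no $c>1$ such that the lower bound $\Omega(c^{pw_d(G)})$ holds for $d$-IBDDs for all $d$.*

**Proof.** Take $G$ from Proposition 3 with $D=256d^2$. Let $\ell=1$ and $q=\lfloor d/3200\rfloor$. For large $d$ we have $D\le\Delta$, and for large $n$ the pair is admissible. Since $q/2^q=O(2^{-d/4000})$, Theorem 2 gives the upper bound.

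Put $w=pw_d(G)+1$ and consider a subgraph with a path decomposition whose bags have size at most $w$. Order its vertices by their first bags. Cut this order into at most $2n/w$ blocks of at most $w$ consecutive vertices.

An edge whose later end is in a given block has its earlier end either in that block or in the first bag containing the block's first vertex. So the edges are covered by at most $2n/w$ sets of size at most $2w$. By Proposition 3 their number is at most
$$4Dw+4n\sqrt D=4Dw+\frac{Dn}{4d}.$$
Since $d$ such subgraphs cover all $Dn/2$ edges, we get $w\ge n/(16d)$.

The last assertion follows because $2^{-d/4000}=o(1/d)$. ∎

To prove Theorem 2, we label the vertices with words. Each pass holds in memory, one group at a time, the vertices whose labels agree on a chosen set of coordinates.

**Example 1.** Let $uv$ and $u'v'$ be edges of $H$, and let $u,v,u',v'$ have labels $(1,3),(2,4),(2,3),(1,4)$, respectively. Write $z$ for the indicator of $I$. The number of falsified clauses among these two is
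$$z_uz_v+z_{u'}z_{v'}=(z_u+z_{u'})(z_v+z_{v'})-z_uz_{v'}-z_{u'}z_v.$$
The first term on the right needs only two sums. Each of the other terms involves two vertices with the same first coordinate. A pass that groups vertices by this coordinate can compute both, although it never holds the two ends of either edge together.

We extend the example to large groups of edges. Put
$$k=192q\ell,\qquad Q=2^{k/8}=t^{24},\qquad p=8^\ell k,\qquad \Omega=[2^q]^k,\qquad \omega=|\Omega|.$$
Admissibility gives
$$t^{192}\le\omega\le n^{0.048}.\tag{1}$$
In particular, $t\le n^{1/4000}$ and $\sqrt n\log^2n=O(\sigma)$.

**Lemma 1.** *There are a subspace $\Gamma\subseteq\mathbb F_2^k$ of size $Q$ and $\ell$-element sets $Y_1,\dots,Y_p\subseteq[k]$ such that the support of every nonzero vector of $\Gamma$ contains some $Y_i$.*

**Proof.** Choose a random linear map $\mathbb F_2^{k/8}\to\mathbb F_2^k$. By Proposition 2, the image of a fixed nonzero vector has weight at most $k/4$ with probability at most $e^{-k/8}$. Since $Qe^{-k/8}<1$, there is a map for which this happens to no nonzero vector. This map is injective. Let $\Gamma$ be its image.

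Choose the $Y_i$ independently and uniformly. As $\ell\le k/8$, each lies in a given set of size at least $k/4$ with probability at least $8^{-\ell}$. The required property therefore fails with probability at most $Q(1-8^{-\ell})^p\le Qe^{-k}<1$. ∎

Fix these objects. For $\alpha\in\Omega$, let $\alpha[i]$ be the restriction of $\alpha$ to $Y_i$. There are $t$ possible restrictions, which we identify with $[t]$.

A pair $(\alpha,\beta)\in\Omega^2$ is *short* if $\alpha[i]=\beta[i]$ for some $i$, and *long* otherwise. A vector of $\Gamma$ acts on a pair by exchanging the entries of $\alpha$ and $\beta$ at the coordinates in its support. This action preserves the set of coordinates where the two words agree. Hence an orbit consists entirely of short pairs or entirely of long pairs.

**Lemma 2.** *Every long orbit has $Q$ elements. For distinct pairs $\pi=(\alpha,\beta)$ and $\pi'=(\alpha',\beta')$ in a long orbit, there is an index $i$ such that*
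$$\alpha[i]=\beta'[i]\ne\alpha'[i]=\beta[i].$$

**Proof.** If a nonzero vector fixes $(\alpha,\beta)$, the two words agree on its support, so the pair is short by Lemma 1. This proves the first assertion. For the second, choose $Y_i$ inside the support of the vector taking $\pi$ to $\pi'$. The inequality holds because $\pi$ is long. ∎

Let $i(\pi,\pi')$ be the least such index.

Given a labelling $\lambda:V\to\Omega$, the *type* of an edge $uv$ with $u<v$ is $(\lambda(u),\lambda(v))$.

**Definition 5.** A labelling is *balanced* for a graph $R$ if:

1. each label is used at most $3n/\omega$ times;
2. for all $\alpha\ne\beta$, at most $m=\lfloor3\Delta n/\omega^2\rfloor$ edges of $R$ have type $(\alpha,\beta)$.

Fix a partition of $V$ into $N=\omega^5$ intervals of size at most $2n/N$, called *cells*. We consider only labellings that are constant on cells. Such a labelling takes $N\log\omega=O(\sigma)$ bits to store. Whether it is balanced for $R$ depends only on the number of edges of $R$ between each two cells.

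**Lemma 3.** *Every graph $R$ with vertices in $V$ and maximum degree at most $\Delta$ has a balanced labelling.*

**Proof.** Label the cells independently and uniformly. For $\alpha\ne\beta$, the expected number of edges of type $(\alpha,\beta)$ is at most $\Delta n/(2\omega^2)$. Relabelling one cell changes this number by at most $2\Delta n/N$. By Proposition 2, it exceeds its mean by $2\Delta n/\omega^2$ with probability at most $\exp(-2N/\omega^4)=e^{-2\omega}$.

Similarly, a given label is used more than $3n/\omega$ times with probability at most $\exp(-2N/\omega^2)\le e^{-2\omega}$. There are $\omega^2$ bad events in all, and $\omega^2e^{-2\omega}<1$. ∎

We state the counting algorithm for an induced subgraph $H[C]$, as needed in Section 4. The set $C$ is given implicitly.

**Definition 6.** A *description* of a set $C\subseteq V$ consists of:

- a set $X\subseteq V\setminus C$ of size at most $10n/t$;
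- pairwise disjoint subsets $F_1,\dots,F_t,F'_1,\dots,F'_t$ of $X$;
- integers $0\le\tau,\tau'\le n$.

These must satisfy, for **every** $j\in[t]$ and every $v\notin X$,
$$v\in C\iff t\deg(v,F_j)\le\tau\ \text{ and }\ t\deg(v,F'_j)\le\tau'.\tag{2}$$

A description takes $O(\sigma)$ bits. It gives $t$ ways to test membership in $C$, which use disjoint sets of edge variables.

Suppose that a description is stored. Let $W_1,\dots,W_t$ be a partition of $V\setminus X$ into sets of size at most $3n/t$, determined by the memory. We define two passes, called the upper and lower sweeps.

The *upper sweep* does the following for $w=1,\dots,t$.

1. It reads the vertex variables of $W_w$ and stores $I\cap W_w$.
2. It finds $C\cap W_w$ by (2) with $j=w$.
3. It reads the edge variables inside $W_w$. We call this the *visit* $(w,w)$.
4. For each $w'>w$ in turn, it finds $C\cap W_{w'}$ by (2) with $j=w$, and then reads the edge variables between $W_w$ and $W_{w'}$. We call this the *visit* $(w,w')$.

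The *lower sweep* omits step 3 and uses $w'<w$ in step 4.

Each sweep is read-once. Indeed, an edge between $F_w\cup F'_w$ and $V\setminus X$ is read only in iteration $w$, and at most once there. An edge inside $V\setminus X$ is read in at most one visit.

Together, the two sweeps visit every ordered pair once. During visit $(w,w')$ the algorithm holds $I\cap W_w$, $C\cap W_w$ and $C\cap W_{w'}$, which take $O(n/t)$ bits. It therefore recognizes the edges of $H[C]$ as it reads them. Within a visit, the edges may be read in any order fixed at the start of the pass.

**Theorem 3.** *Suppose that the memory contains a description of $C$ and a labelling $\lambda$ balanced for $R=H[C]$. Then $2p$ passes with memory $O(\sigma)$ suffice to decide whether $I\cap C$ is independent in $R$. The orders of these passes depend only on the description and $\lambda$.*

**Proof.** For a long pair $\pi$, list lexicographically the edges of $R$ of type $\pi$. Define vectors $f_\pi,g_\pi\in\{0,1\}^m$ as follows. If the $j$-th edge is $uv$ with $u<v$, then $f_\pi(j)$ indicates whether $u\in I$, and $g_\pi(j)$ indicates whether $v\in I$. The remaining entries are zero.

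For a long orbit $O$, put $f_O=\sum_{\pi\in O}f_\pi$ and $g_O=\sum_{\pi\in O}g_\pi$, with sums over the integers. The number of edges of long type with both ends in $I$ is
$$\sum_{\pi\text{ long}}\langle f_\pi,g_\pi\rangle
=\sum_O\langle f_O,g_O\rangle-\sum_O\ \sum_{\substack{\pi,\pi'\in O\\ \pi\ne\pi'}}\langle f_\pi,g_{\pi'}\rangle.\tag{3}$$

For each $i\in[p]$, perform both sweeps for the partition
$$W_w=\{v\notin X:\lambda(v)[i]=w\},\qquad w\in[t].$$
Each part uses $\omega/t$ labels, so its size is at most $3n/t$. Denote the resulting visits by $(i,w,w')$.

*Short types.* In a visit $(i,w,w)$, reject if an edge of $R$ has both ends in $I$. Every edge of short type is examined in such a visit.

*Long types.* In a visit $(i,w,w')$ with $w\ne w'$, read the edge variables of long type orbit by orbit. Within an orbit read them type by type, and within a type lexicographically. There are two kinds of types $\pi=(\alpha,\beta)$ in this visit.

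- If $(\alpha[i],\beta[i])=(w,w')$, all edges of type $\pi$ have their smaller end in $W_w$. The algorithm obtains $f_\pi$.
- If $(\alpha[i],\beta[i])=(w',w)$, they have their larger end in $W_w$. The algorithm obtains $g_\pi$.

Keep these vectors until the visit finishes the current orbit. Then add to a running total every product $\langle f_\pi,g_{\pi'}\rangle$ of two kept vectors with $i(\pi,\pi')=i$. If $i=1$, also add each kept vector to the accumulator for $f_O$ or $g_O$. Finally, discard the kept vectors.

By Lemma 2, each term $\langle f_\pi,g_{\pi'}\rangle$ of the double sum in (3) is added exactly once. This happens in the visit $(i,\alpha[i],\beta[i])$, where $\pi=(\alpha,\beta)$ and $i=i(\pi,\pi')$.

A long pair satisfies $\alpha[1]\ne\beta[1]$. Hence each $f_\pi$ and each $g_\pi$ is accumulated exactly once. After the last pass, the algorithm evaluates (3) and accepts if the result is zero.

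*Memory.* The kept vectors take at most $Qm\le3Q\Delta n/\omega^2\le3n/t$ bits, by (1). There are at most $\omega^2/Q$ long orbits, so the accumulators have at most
$$\frac{2m\omega^2}{Q}\le\frac{6\Delta n}{Q}=\frac{6n}{t^3}$$
entries. Each entry is at most $Q$ and takes $O(\log t)$ bits. The running total is at most $Qn^2$. Altogether this is $O(\sigma)$ bits. ∎

**Proof of Theorem 2.** Fix a labelling balanced for $G$. It is balanced for every $H\subseteq G$. The set $C=V$ has the description in which all sets are empty and $\tau=\tau'=0$. Apply Theorem 3, treating the non-edges of $G$ as variables with value $1$.

Neither the description nor the labelling depends on the input, so the algorithm is oblivious. It makes $2p\le d$ passes, and Proposition 1 completes the proof. ∎

## 4 An upper bound for complete graphs

We keep the notation of Section 3. The following is our main result.

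**Theorem 4.** *Let $q,\ell$ be positive integers with $4000q^2\ell\le\log n$. Let $t=2^{q\ell}$ and $d\ge400\cdot8^\ell q\ell$. Then $\psi(K_n)$ is represented by a deterministic separable $d$-NBP of size $2^{O(n\log t/t)}$.*

We deduce the bounds announced in the introduction, and then prove the theorem.

**Corollary 2.**

1. *For $1\le d\le\sqrt{\log n}$, the CNF $\psi(K_n)$ has a deterministic separable $d$-NBP of size $2^{O(n/2^{d/4000})}$.*
2. *For every constant $0<a\le10^{-5}$ and all large $n$, it has a deterministic separable $n^a$-NBP of size at most $2^{n^{1-\sqrt a/150}}$.*
3. *For every constant $0<a<1$ there is $b<1-a$ such that, for all large $n$, it has a deterministic $n^a$-NBP of size at most $2^{n^b}$.*

**Proof.** (1) If $d<3200$, memorize all vertex variables and then scan the edge variables. This gives size $2^{O(n)}$, which suffices. Otherwise apply Theorem 4 with $\ell=1$ and $q=\lfloor d/3200\rfloor$. The pair is admissible because $4000q^2\le d^2\le\log n$.

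(2) Take
$$\ell=\lfloor(a/4)\log n\rfloor,\qquad q=\lfloor(1000a)^{-1/2}\rfloor.$$
The pair is admissible. As $8^\ell\le n^{3a/4}$, we have $400\cdot8^\ell q\ell\le n^a$ for large $n$.

Since $(1000a)^{-1/2}\ge10$, we have $q\ge0.9(1000a)^{-1/2}$, and so $qa/4>\sqrt a/150$. Moreover, $t\ge2^{-q}n^{qa/4}$. Hence $n\log t/t=o(n^{1-\sqrt a/150})$.

(3) Let $a_0=10^{-5}$. For $a\le a_0$ use part (2), noting that $\sqrt a/150>2a$. For $a>a_0$, choose $\theta<1$ with
$$\frac{1-a}{1-a_0}<\theta<\frac{1-a}{1-2a_0}.$$
Divide $V$ into $\Theta(n^{1-\theta})$ groups of size $\Theta(n^\theta)$. For each two groups, take the program of part (2), with parameter $a_0$, for the complete graph on their union. Chain these programs.

Each variable is read $O(n^{1-\theta+\theta a_0})=o(n^a)$ times. The size is $2^{O(n^{\theta(1-2a_0)})}$. Any $b$ strictly between $\theta(1-2a_0)$ and $1-a$ works. ∎

**Remark 1.** Fixing edge variables to $1$ gives the same bounds for $\psi(G)$ for every $n$-vertex graph $G$.

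For $\psi(K_n)$, the graph $H$ is arbitrary and may be dense. We shall find a set $C$ that has a description, induces a graph of small degree, and contains all edges of $H[I]$. The main step is the following lemma, proved in the appendix.

Let $U\subseteq V$ be determined by the memory. A set $A\subseteq U$ is *readable* if the memory determines pairwise disjoint sets of variables $T_u$, $u\in U$, with two properties:

- no $T_u$ contains an edge with both ends in $U$;
- reading $T_u$ with $O(\log n)$ extra bits decides whether $u\in A$.

**Lemma 4.** *Let $A\subseteq U$ be readable, and let $\Lambda$ be an integer with $25t^6\le\Lambda\le100t^9$. Four passes with additional memory $O(\sigma)$ suffice to find:*

- *a set $F\subseteq A$ of size at most $4n/t$, partitioned into $F_1,\dots,F_t$;*
- *a set $B\subseteq U\setminus F$ of size at most $n/t$;*
- *an integer $\tau$ with $\Lambda\le\tau<2\Lambda$.*

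*With $U'=U\setminus(F\cup B)$ and $L=\{v\in U':\deg(v,F)\le\tau\}$, these satisfy:*

1. *every vertex of $A\setminus F$ has at most $4\Lambda t^3$ neighbours in $L$;*
2. *for all $v\in U'$ and $j\in[t]$, we have $v\in L$ if and only if $t\deg(v,F_j)\le\tau$.*

One application bounds the degrees from $I$ into $L$. A second application gives a set all of whose internal degrees are bounded.

**Theorem 5.** *There is a nine-pass algorithm with memory $O(\sigma)$ that either correctly reports that $I$ is not independent in $H$, or produces a description of a set $C$ such that:*

1. *$H[C]$ has maximum degree at most $\Delta$;*
2. *every edge of $H[I]$ is an edge of $H[C]$.*

**Proof.** Apply Lemma 4 with $U=V$, $A=I$ and $\Lambda=25t^6$. The set $I$ is readable from the vertex variables. Denote the resulting objects by $F,F_j,\tau,U',L$.

The set $L\subseteq U'$ is readable: for $u\in U'$, read the edges from $u$ to $F$. These sets of variables are pairwise disjoint and contain no edge inside $U'$. Apply the lemma again, to $L\subseteq U'$ with $\Lambda=100t^9$. Denote the new objects by $F',F'_j,\tau',U'',L'$.

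Put $X=V\setminus U''$ and $C=L\cap L'$. Then $|X|\le10n/t$, and $F,F'$ are disjoint subsets of $X$. Property 2 of the two applications gives (2). So we have a description of $C$.

Every vertex of $C$ belongs to $L\setminus F'$. By property 1 of the second application, it has at most $400t^{12}$ neighbours in $L'$. Since $t\ge2$, this is at most $t^{21}=\Delta$.

The ninth pass checks all clauses whose edge meets $X$. It stores $I\cap X$ and reads the edges inside $X$. Then, for each $v\notin X$, it reads the variable $v$ and the edges from $v$ to $X$. If a clause is falsified, the algorithm reports that $I$ is not independent.

Otherwise no edge of $H[I]$ meets $X$, and it remains to prove that $I\setminus X\subseteq C$. Let $u\in I\setminus X$. As $F\subseteq I\cap X$, we have $\deg(u,F)=0$, so $u\in L$. Since $F'\subseteq L$, property 1 of the first application gives
$$\deg(u,F')\le\deg(u,L)\le100t^9\le\tau'.$$
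Hence $u\in L'$ as well. ∎

**Proof of Theorem 4.** Run the algorithm of Theorem 5, and reject if it reports that $I$ is not independent. Otherwise it supplies a description of $C$, and $\psi(K_n)$ is satisfied exactly when $I\cap C$ is independent in $H[C]$.

Perform an upper sweep for a partition of $V\setminus X$ into $t$ nearly equal parts. During this pass, count the edges of $H[C]$ between each two cells. By (1), this needs at most $\omega^{10}\le\sqrt n$ counters.

By Lemma 3, a balanced labelling for $H[C]$ exists. The counters determine which labellings are balanced, so the algorithm can select one without further queries. Now apply Theorem 3.

The number of passes is $2p+10=384\cdot8^\ell q\ell+10\le d$, and the memory is $O(\sigma)$. The theorem follows from Proposition 1. ∎

## 5 A lower bound for non-monotone branching programs

We now show that the gain in the exponent cannot be more than exponential in $d$, even for programs that are neither deterministic nor separable. The proof follows the method of [4].

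**Theorem 6.** *For $n\ge2$ and $d\ge1$, every $d$-NBP representing $\psi(K_n)$ has size $2^{\Omega(n/(d^28^d))}$.*

**Proof.** We may assume that $n$ is even, since otherwise we can fix one vertex and its edges to $1$. Let $Z$ be such a program. We prove that
$$\ln(|Z|+1)\ge\frac{n}{864\,d^28^d}.\tag{4}$$
Put $r=9d2^d$. We may assume $n\ge r$, as otherwise (4) is trivial.

*Traces.* For nodes $x,y$, let $V(x,y)$ be the set of vertex variables occurring on paths from $x$ to $y$. If $x_0,x_1,\dots$ lie in this order on a path, each variable belongs to at most $d$ of the sets $V(x_{i-1},x_i)$. Otherwise, concatenating the witnessing paths would give more than $d$ occurrences.

Given a source-sink path, let $x$ be the source and walk to the last node $y$ with $|V(x,y)|\le n/r$. If $y$ is not the sink, mark the next edge $(y,x')$ and restart from $x'$. Each marked edge has $|V(x,x')|>n/r$, so at most $dr$ edges are marked. Call their sequence the *trace* of the path. There are at most $(|Z|+1)^{dr}$ traces.

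Fix a trace $T$. Its *pieces* are the marked edges and, for each gap before, between or after them, the union of all paths across that gap. Each piece contains at most $n/r$ vertex variables, and each vertex variable occurs in at most $d$ pieces. Give every vertex that occurs in no piece a private dummy piece, which imposes no condition.

Let $\mathbf S(T)$ be the set of assignments carried by paths through all the marked edges. An assignment belongs to $\mathbf S(T)$ exactly when it satisfies the labels of some path across each piece.

*Two separated sets.* Colour the pieces red or blue independently and uniformly. Let $A$ be the set of vertices whose pieces are all red, and $B$ the set of those whose pieces are all blue. Then $\mu=\mathbb E|A|\ge2^{-d}n$.

A vertex shares a piece with at most $dn/r$ vertices, so the variance of $|A|$ is at most $\mu dn/r$. Chebyshev's inequality gives
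$$\Pr[|A|<\mu/2]\le\frac{4dn}{r\mu}\le\frac49.$$
The same holds for $B$. Fix a colouring with $|A|,|B|\ge\gamma n$, where $\gamma=2^{-d-1}$. No piece meets both $A$ and $B$.

*A random satisfying assignment.* Let $H$ be a uniformly random perfect matching. Independently for each of its edges, assign the two ends $01$, $10$ or $11$ with equal probability. Let $M$ be the set of edges of $H$ between $A$ and $B$.

Condition on $H$ and on the values of the vertices not covered by $M$. The remaining members of $\mathbf S(T)$ form a Cartesian product of a set of assignments to the ends in $A$ and a set of assignments to the ends in $B$. All these members satisfy $\psi(K_n)$. Hence every edge of $M$ has an end that equals $1$ throughout the product. The conditional probability of $\mathbf S(T)$ is therefore at most $(2/3)^{|M|}$.

To estimate $|M|$, reveal $\lceil\gamma n/4\rceil$ edges of $H$ one at a time. At each step, take an uncovered vertex of $A$ and reveal its partner. Before each step fewer than $\gamma n/2$ vertices are covered, so the partner lies in $B$ with conditional probability at least $\gamma/2$. Thus
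$$\Pr[\mathbf S(T)]\le\mathbb E\,(2/3)^{|M|}\le(1-\gamma/6)^{\gamma n/4}\le e^{-\gamma^2n/24}.$$

The sets $\mathbf S(T)$ cover all satisfying assignments. Hence $(|Z|+1)^{dr}\ge e^{\gamma^2n/24}$, which is (4). ∎

Our results suggest two questions. The first concerns the range of $d$. The gain in Corollary 2(1) is proved only for $d\le\sqrt{\log n}$, because the construction uses $2^{\Theta(d^2)}$ labels. Theorem 6 leaves room for much more.

**Open Question 1.** Is there $\varepsilon>0$ such that $\psi(K_n)$ has an $O(\log n)$-NBP of size $2^{n^{1-\varepsilon}}$?

The second concerns obliviousness. In Theorem 4, the order of a pass depends on the description of $C$ and on the labelling, both of which are computed from the input. Corollary 1 refutes the general $d$-pathwidth bound for IBDDs, but not its special case for complete graphs.

**Open Question 2.** Does every $d$-IBDD representing $\psi(K_n)$ have size $2^{\Omega(n/d)}$?

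## Appendix A: Proof of Lemma 4

The first two passes choose $F$ greedily. The other two choose its partition and the threshold.

**Choosing $F$.** Partition $U$ into sets $U_1,\dots,U_t$ of size at most $2n/t$. In the first pass, for each $g\in[t]$, determine and store $A\cap U_g$. Then perform the following *run* for each $h\in[t]$.

1. Give every $v\in U_h$ a counter, initially zero.
2. For each $u\in U_g$ in turn, do the following.
   - Read the variables $uv$ with $v\in U_h$ and $v>u$.
   - Let $D_u$ consist of those $v$ for which $uv\in H$ and the counter of $v$ is below $2\Lambda$.
   - If $u\in A$ and $|D_u|>2\Lambda t^2$, put $u$ into $F$ and increment the counters of the vertices in $D_u$.

The second pass does the same with $v<u$. Both passes are read-once because $A$ is readable, and their orders do not depend on the answers they receive.

The counters of a run sum to at most $4\Lambda n/t$. Hence a run selects at most $2n/t^3$ vertices. There are $2t^2$ runs, so $|F|\le4n/t$. The set $F$ and the data of the current run take $O(\sigma)$ bits.

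The counter of $v$ never exceeds the final value of $\deg(v,F)$. Let $u\in A\setminus F$. Every neighbour $v\in U$ of $u$ with $\deg(v,F)<2\Lambda$ therefore belongs to $D_u$ in one of the $2t$ runs that process $u$. In each of these runs $|D_u|\le2\Lambda t^2$. So $u$ has at most $4\Lambda t^3$ such neighbours. This proves property 1 for every choice of $B$ and of $\tau<2\Lambda$.

**A small family of partitions.** For a map $\phi:V\to[t]$ and $j\in[t]$, put
$$\xi_{u,j}(\phi)=\mathbf 1[\phi(u)=j]-1/t.$$
There is a list $\Phi$ of $r=\lceil8\Lambda^2\ln n\rceil$ maps such that, for all $u\ne u'$ and all $j$,
$$\mathbb E_{\phi\in\Phi}[\xi_{u,j}\,\xi_{u',j}]\le1/\Lambda.\tag{5}$$
Indeed, for a uniformly random map the product lies in $[-1,1]$ and has mean zero. For $r$ independent maps, Proposition 2 shows that a given inequality (5) fails with probability at most $\exp(-r/(2\Lambda^2))\le n^{-4}$. There are at most $n^3$ such inequalities. The list is independent of the input and is built into the algorithm.

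Choose $\phi\in\Phi$ and $\tau\in\{\Lambda,\dots,2\Lambda-1\}$ independently and uniformly. Put $F_j=F\cap\phi^{-1}(j)$. Call $v\in U\setminus F$ *ambiguous* if, for some $j$, exactly one of the integers
$$s=\deg(v,F),\qquad s_j=t\deg(v,F_j)$$
is at most $\tau$.

**Claim.** *Each vertex of $U\setminus F$ is ambiguous with probability at most $1/t$.*

**Proof.** Fix $v$ and $j$. We have $s_j-s=t\sum_u\xi_{u,j}$, where $u$ ranges over the neighbours of $v$ in $F$. By (5), $\mathbb E(s_j-s)^2\le t^2(s+s^2/\Lambda)$. Therefore
$$\mathbb E|s_j-s|\le t\sqrt{s+s^2/\Lambda}.$$

Suppose first that $s\le4\Lambda$. For a fixed $\phi$, at most $|s_j-s|$ values of $\tau$ make the two tests disagree. So they disagree with probability at most
$$\frac{\mathbb E|s_j-s|}{\Lambda}\le t\sqrt{20/\Lambda}.$$

Suppose next that $s>4\Lambda$. Disagreement requires $s_j\le\tau<s/2$. By Markov's inequality its probability is at most
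$$2t\sqrt{1/s+1/\Lambda}\le t\sqrt{5/\Lambda}.$$

Both bounds are at most $5t/\sqrt\Lambda\le t^{-2}$. Summing over $j$ proves the claim. □

**Choosing the partition and the threshold.** By the claim, some pair $(\phi,\tau)$ has at most $n/t$ ambiguous vertices. The third pass finds such a pair deterministically.

For each $v\in U\setminus F$, it reads and stores the $|F|$ edge variables between $v$ and $F$. It then increments one counter for every pair $(\phi,\tau)$ under which $v$ is ambiguous, and discards the stored values. The counters take
$$O(\Lambda^3\log^2n)=O(t^{27}\log^2n)=O(\sigma)$$
bits, by (1). At the end of the pass, choose a pair with the smallest count.

The fourth pass reads the same variables and records the set $B$ of vertices that are ambiguous under the chosen pair. Then $|B|\le n/t$. No vertex of $U'=U\setminus(F\cup B)$ is ambiguous, which is property 2. ∎
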